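# A Short Derivation of the Bayes Estimates in Multivariate Semiparametric Linear Models

Claude

*Autonomous unpublished manuscript*

**Summary:** Consider a multivariate linear model whose design has full rank and contains the constant. Give the error distribution a Dirichlet prior with standard normal mean, and the parameters an independent normal-Wishart prior with finite second moments. Bunke showed that the posterior of the parameters is then a mixture of normal-Wishart distributions, and he calculated the Bayes estimates of the regression coefficients, the covariance matrix and the distributions of the observations. We give a short proof of these results under the same assumptions, correcting four details of the printed statements. The ties among the errors are not observable, but the subspace to which they confine the data is. Once this is noticed, the elementary Bayes formula, one orthogonal projection and the Pólya urn suffice.

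**AMS subject classifications.** Primary 62F15, 62G05; Secondary 62J05.

**Key words and phrases.** Semiparametric regression, Dirichlet prior, Pólya urn, normal-Wishart mixture.

# 1 Introduction

Let the rows $X_1,\dots,X_n$ of an $n\times p$ matrix $X$ be independent observations with unknown distributions $P_1,\dots,P_n$, whose means and covariance matrices are

$$(1.1)\qquad E(X_i)=z_iB,\qquad D(X_i)=\Sigma .$$

Here $z_i$ is the $i$-th row of a known $n\times k$ matrix $Z$ of rank $k$, whose column space $\mathcal R(Z)$ contains $\mathbf 1=(1,\dots,1)^t$. Bunke's paper, cited as [B], studies this model under the Dirichlet and normal-Wishart prior recalled in section 2. Its main result, Theorems 2.2–2.4 there, determines the posterior of the parameters and the posterior means of $B$, $\Sigma$ and $P_i$. We give a simpler proof of all three theorems.

The difficulty is that a sample from a Dirichlet process has ties. Each pattern of ties among the errors confines $X$ to a linear subspace, and these subspaces have different dimensions. In a location model the pattern can be read off the data (see Doss (1985) and Diaconis and Freedman (1986)). In a regression model it generally cannot. Like [B], we condition on the pattern. The rest of the proof is simplified in three places.

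1. [B] dominates the distribution of $X$ by a sum of Lebesgue measures on subspaces, and then decomposes the sample space to compare their null sets. We observe that the subspace is almost surely a function of $X$. Given this statistic, the data have an ordinary nonsingular normal likelihood.
2. [B] relies on a lemma about densities and conditional densities of singular normal distributions. We write the parameters and the data as linear functions of one i.i.d. normal sample and project orthogonally.
3. [B] obtains the estimates from the posterior Dirichlet process and the moments of its functionals. We obtain them from two further draws from the urn.

Apart from elementary probability and linear algebra, only the urn rule (2.3) and the Wishart formulas (2.4) are used.

Several of the ideas are known. The distribution of the ties goes back to Antoniak (1974), and its effect on posteriors in partially exchangeable models is discussed by Petrone and Raftery (1997). Calculation through predictive distributions is surveyed by Fortini and Petrone (2012). The principle that conditioning retains only the components of lowest dimension appears in Wu et al. (2018); see also Saad (2026) for a general theory. The projection is the classical device of the normal linear model. Hjort (2026) derives kernel-type estimates from a related semiparametric prior. The selfinformative limits in [B] are a separate question, pursued by Bunke and Johannes (2005), an article we have not been able to consult. They are not treated here.

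Section 2 states the results, sections 3 and 4 illustrate them, and the appendix contains the proofs.

# 2 The Prior and the Posterior

We write $e[M]=\exp(-\operatorname{tr}M/2)$. The symbol $M^+$ denotes the Moore-Penrose inverse, and $|M|_+$ is the product of the nonzero eigenvalues of a positive semidefinite $M$. The notation $Y\sim N(Y_0;\Delta,\Lambda^{-1})$ means that the matrix $Y$ is normal with mean $Y_0$ and $\operatorname{cov}(Y_{iu},Y_{jv})=\Delta_{ij}(\Lambda^{-1})_{uv}$. The Wishart distribution $\mathcal W(s,S)$ has density proportional to $|\Lambda|^{(s-p-1)/2}e[\Lambda S]$ on the positive definite $p\times p$ matrices.

The prior of [B] is defined by

$$(2.1)\qquad X_i=z_iA+U_i\Lambda^{-1/2}$$

and the following assumptions.

- (i) Given $\vartheta=(A,\Lambda)$ and $G$, the row vectors $U_1,U_2,\dots$ are i.i.d. with distribution $G$. The first $n$ of them form the matrix $U$.
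- (ii) $G$ is independent of $\vartheta$ and is a Dirichlet process with parameter $aN(0,I)$, where $a>0$.
- (iii) $\Lambda\sim\mathcal W(f,S_0)$ and, given $\Lambda$, $A\sim N(A_0;\Gamma_0^{-1},\Lambda^{-1})$. Here $S_0$ and $\Gamma_0$ are positive definite, $f=r+p-k+1$ and $r>k$.

Since $E\int\|u\|^2G(du)=p$, almost every $G$ has a mean $m_G$ and a covariance matrix $C_G$. The parameters in (1.1) are

$$(2.2)\qquad B=A+Z^+\mathbf 1\,m_G\Lambda^{-1/2},\qquad \Sigma=\Lambda^{-1/2}C_G\Lambda^{-1/2}.$$

We quote two standard facts. The first is the urn rule (Ferguson (1973), Blackwell and MacQueen (1973)): for $m\ge0$, the distribution of $U_{m+1}$ given $U_1,\dots,U_m$ is

$$(2.3)\qquad (a+m)^{-1}\Big[aN(0,I)+\sum_{j\le m}\delta_{U_j}\Big].$$

The second (see Muirhead (1982)) is that for $s>p+1$ and positive definite $S$,

$$(2.4)\qquad \int|\Lambda|^{(s-p-1)/2}e[\Lambda S]\,d\Lambda=g(s)|S|^{-s/2},\qquad E_{\mathcal W(s,S)}\Lambda^{-1}=\frac{S}{s-p-1},$$

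where $g(s)$ does not depend on $S$.

Let $C$ be the random partition of $\{1,\dots,n\}$ in which $i$ and $j$ share a block exactly when $U_i=U_j$. For a partition $c$ with blocks $N_1,\dots,N_{|c|}$, let $H_c$ be the $n\times|c|$ matrix whose columns are the indicators of the blocks. Put

$$(2.5)\qquad V_c=\mathcal R(Z)+\mathcal R(H_c),\qquad d_c=\dim V_c,\qquad s_c=f+d_c,$$

$$(2.6)\qquad \pi_c=\frac{a^{|c|}\prod_t(|N_t|-1)!}{a(a+1)\cdots(a+n-1)},\qquad \Omega_c=Z\Gamma_0^{-1}Z^t+H_cH_c^t .$$

With $F=X-ZA_0$, define

$$(2.7)\qquad S_c=S_0+F^t\Omega_c^+F,\qquad \tilde A_c=A_0+\Gamma_0^{-1}Z^t\Omega_c^+F,$$

$$(2.8)\qquad \Delta_c=\Gamma_0^{-1}-\Gamma_0^{-1}Z^t\Omega_c^+Z\Gamma_0^{-1}.$$

We say that $c$ *fits* $X$ if the columns of $X$ lie in $V_c$. Equivalently, for some $A$ the residuals $X_j-z_jA$ are constant on each block of $c$. The partition into singletons fits every $X$. Let $\mathcal D(X)$ be the set of fitting partitions for which $d_c$ is smallest. "Almost all $X$" refers to the marginal distribution of $X$.

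**Theorem 2.1** *Assume (i)–(iii). For almost all $X$, the probabilities $w_c=P(C=c\mid X)$ vanish outside $\mathcal D(X)$, and*

$$(2.9)\qquad w_c\propto\pi_c\,|\Omega_c|_+^{-p/2}\,|S_c|^{-s_c/2}\qquad(c\in\mathcal D(X)).$$

The posterior of $\vartheta$ is therefore the mixture, with weights $w_c$, of the following normal-Wishart distributions.

**Theorem 2.2** *Assume (i)–(iii). For every partition $c$, a version of the distribution of $\vartheta$ given $C=c$ and $X$ is*

$$(2.10)\qquad \Lambda\sim\mathcal W(s_c,S_c),\qquad A\mid\Lambda\sim N(\tilde A_c;\Delta_c,\Lambda^{-1}).$$

*The rank of $\Delta_c$ is $k+|c|-d_c$. With respect to Lebesgue measure on the product of the affine space $\tilde A_c+\Delta_c\mathbb R^{k\times p}$ and the positive definite matrices, this distribution has a density proportional to*

$$(2.11)\qquad |\Lambda|^{(r+|c|)/2}\,e\big[\Lambda\{S_c+(A-\tilde A_c)^t\Delta_c^+(A-\tilde A_c)\}\big].$$

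To state the estimates, put

$$\kappa=\frac a{a+n},\qquad\bar\kappa=1-\kappa,\qquad\omega=\frac{a+n}{a+n+1},\qquad u_{cj}=X_j-z_j\tilde A_c .$$

Let $\bar x$, $\bar z$ and $\bar u_c$ be the averages of the $X_j$, $z_j$ and $u_{cj}$. For $b>0$, let $\mathrm{St}_c(y_0,b)$ be the generalized Student distribution with density proportional to

$$|S_c+b^{-1}(y-y_0)^t(y-y_0)|^{-(s_c+1)/2},$$

and let $\mathrm{St}_c(y_0,0)=\delta_{y_0}$.

**Theorem 2.3** *Assume (i)–(iii). For almost all $X$, the posterior means of $B$, $\Sigma$ and $P_i$ are the averages over $c\in\mathcal D(X)$, with weights $w_c$, of*

$$(2.12)\qquad \tilde B_c=\tilde A_c+\bar\kappa Z^+\mathbf 1\,\bar u_c,$$

$$(2.13)\qquad \tilde\Sigma_c=\omega\Big[\frac{\kappa+\bar\kappa q_c}{d_c+r-k}\,S_c+\frac{\bar\kappa}{n}\sum_ju_{cj}^tu_{cj}-\bar\kappa^2\,\bar u_c^t\bar u_c\Big],$$

$$(2.14)\qquad \tilde P_{ic}=\kappa\,\mathrm{St}_c(z_i\tilde A_c,\,1+z_i\Delta_cz_i^t)+\frac{\bar\kappa}{n}\sum_j\mathrm{St}_c(z_i\tilde A_c+u_{cj},\,h_{ijc}^2),$$

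*where*

$$q_c=\operatorname{tr}[\Delta_c(n^{-1}Z^tZ-\bar\kappa\bar z^t\bar z)],\qquad h_{ijc}^2=(z_i-z_j)\Delta_c(z_i-z_j)^t .$$

In the last sum of (2.14), the terms with $h_{ijc}>0$ form the kernel estimate of [B], based on the pseudoobservations $z_i\tilde A_c+u_{cj}$. The terms with $h_{ijc}=0$ form its empirical part.

Remark 1: These are Theorems 2.2, 2.3 and 2.4 of [B]. There $T(L_c)$ is the set of matrices fitted by $c$. A matrix $X$ in the set $T(\bar c)$ of [B] is fitted by $\bar c$, and by no $c$ with $d_c\le d_{\bar c}$ and $V_c\ne V_{\bar c}$. Hence $\mathcal D(X)$ is the class called $D(\bar c)$ there. The constants $g_c$ of [B] are equal within this class and cancel, and $|\Omega_c^+|$ is to be read as $|\Omega_c|_+^{-1}$. Four printed details need correction.

- Formula (2.16) of [B] has $|N_t|!$ in place of $(|N_t|-1)!$. For $n=2$ the printed probabilities add up to $(a+2)/(a+1)$.
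- Formula (2.31) of [B] has the exponent $(r+d_c)/2$, and its support is not translated by $\tilde A_c$. This agrees with (2.11) when $\Delta_c$ is nonsingular. Otherwise the printed exponent contradicts the marginal density (A.13) of [B], which agrees with ours.
- The kernel (2.52) of [B] needs $s_c+1$ in place of $s_c$, as in (2.45) there.
- In Theorem 2.4 of [B], the condition $X\in T(L_{\bar c})$ must read $X\in T(\bar c)$, as in Theorem 2.2 there.

Remark 2: The matrices (2.7) can be found without inverting $\Omega_c$. Let $c$ fit $X$ and choose an index $i_t$ in each block. Then $\tilde A_c$ minimizes the trace of

$$(2.15)\qquad Q_c(A)=(A-A_0)^t\Gamma_0(A-A_0)+\sum_t(X_{i_t}-z_{i_t}A)^t(X_{i_t}-z_{i_t}A)$$

among all $A$ whose residuals are constant on the blocks, and $S_c=S_0+Q_c(\tilde A_c)$.

# 3 The Location-Scale Model

Take $k=1$, $Z=\mathbf 1$ and $\Gamma_0=\gamma$. Then $V_c=\mathcal R(H_c)$, so the only member of $\mathcal D(X)$ is the partition $c$ given by the ties in $X$. Let $\bar x_c$ be the average of the distinct observations. From (2.11) and (2.15),

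$$(3.1)\qquad \tilde A_c=\frac{\gamma A_0+|c|\bar x_c}{\gamma+|c|},\qquad \Delta_c=\frac1{\gamma+|c|}.$$

All the $h_{ijc}$ vanish. If $\hat P$ denotes the empirical distribution of the sample, the Bayes estimates of the mean and of the distribution are

$$(3.2)\qquad \tilde B=\kappa\tilde A_c+\bar\kappa\bar x,\qquad \tilde P=\kappa\,\mathrm{St}_c(\tilde A_c,1+\Delta_c)+\bar\kappa\hat P .$$

# 4 The Two-Sample Model

Let the two columns of $Z$ be the indicators of samples of sizes $n_1$ and $n_2$, with means $\bar x_1$ and $\bar x_2$. Let $\Gamma_0=\operatorname{Diag}[\gamma_1,\gamma_2]$, and let $A_0$ have rows $a_{01},a_{02}$.

The space $\mathcal R(Z)\cap\mathcal R(H_c)$ has dimension two if no block meets both samples, and dimension one otherwise. Accordingly $d_c=|c|$ or $d_c=|c|+1$. Suppose that no partition with $d_c<n$ fits $X$, which excludes a Lebesgue null set. Then $\mathcal D(X)$ consists of the partition $c_*$ into singletons and the partitions $c(i,j)$ which join just one index $i$ of the first sample to one index $j$ of the second.

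By (2.15), the rows of $\tilde A_{c_*}$ are $(\gamma_ma_{0m}+n_m\bar x_m)/(\gamma_m+n_m)$ for $m=1,2$. The rows of $\tilde A_{c(i,j)}$ are $X_i-b$ and $X_j-b$. Minimizing over the common residual $b$ gives, with $\tau=\gamma_1+\gamma_2+n-1$,

$$(4.1)\qquad \tau b=\gamma_1(X_i-a_{01})+\gamma_2(X_j-a_{02})+n_1(X_i-\bar x_1)+n_2(X_j-\bar x_2).$$

We have $|\Omega_{c_*}|=(1+n_1/\gamma_1)(1+n_2/\gamma_2)$. The maximal minors of $(Z,H_{c(i,j)})$ are all $\pm1$, so the Cauchy-Binet formula gives $|\Omega_{c(i,j)}|=\tau/(\gamma_1\gamma_2)$. Up to a common factor, the weights are therefore

$$(4.2)\qquad w_{c_*}\propto a\,[(n_1+\gamma_1)(n_2+\gamma_2)]^{-p/2}|S_{c_*}|^{-(f+n)/2},\qquad w_{c(i,j)}\propto\tau^{-p/2}|S_{c(i,j)}|^{-(f+n)/2}.$$

These expressions differ in some terms from those printed in Theorem 4.1 of [B], where, for example, the factor $a$ is missing.

## References

- Antoniak, C.E. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *Ann. Statist.* **2**, 1152–1174.
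- Blackwell, D. and MacQueen, J.B. (1973). Ferguson distributions via Pólya urn schemes. *Ann. Statist.* **1**, 353–355.
- [B] Bunke, O. Bayes estimates in multivariate semiparametric linear models. Sonderforschungsbereich 373, Humboldt University, Berlin.
- Bunke, O. and Johannes, J. (2005). Selfinformative limits of Bayes estimates and generalized maximum likelihood. *Statistics* **39**, 483–502.
- Diaconis, P. and Freedman, D. (1986). On the consistency of Bayes estimates. *Ann. Statist.* **14**, 1–26.
- Doss, H. (1985). Bayesian nonparametric estimation of the median; Part I: Computation of the estimates. *Ann. Statist.* **13**, 1432–1444.
- Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1**, 209–230.
- Fortini, S. and Petrone, S. (2012). Predictive construction of priors in Bayesian nonparametrics. *Braz. J. Probab. Stat.* **26**, 423–449.
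- Hjort, N.L. (2026). Bayesian approaches to non- and semiparametric density estimation. arXiv:2604.20238 (posting of an earlier paper).
- Muirhead, R.J. (1982). *Aspects of Multivariate Statistical Theory*. Wiley, New York.
- Petrone, S. and Raftery, A.E. (1997). A note on the Dirichlet process prior in Bayesian nonparametric inference with partial exchangeability. *Statist. Probab. Lett.* **36**, 69–83.
- Saad, F.A. (2026). Bayes rule for conditioning probabilistic programs. arXiv:2610.10792.
- Wu, Y. et al. (2018). Discrete-continuous mixtures in probabilistic programming: Generalized semantics and inference algorithms. arXiv:1806.02027.

# 5 Appendix

### 1. The model as a normal sample:

By (2.3), draw number $m+1$ opens a new block with probability $a/(a+m)$ and joins a given block of size $l$ with probability $l/(a+m)$. The new values are i.i.d. $N(0,I)$, are almost surely distinct, and do not affect these probabilities. Hence $P(C=c)=\pi_c$, and given $C=c$ we have $U=H_cU^*$, where $U^*$ has i.i.d. $N(0,I)$ rows. The whole sequence $U_1,U_2,\dots$ is independent of $\vartheta$.

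On the event $C=c$ put

$$W=\begin{pmatrix}\Gamma_0^{1/2}(A-A_0)\\ U^*\Lambda^{-1/2}\end{pmatrix},\qquad M=(Z\Gamma_0^{-1/2},\,H_c),\qquad J=(\Gamma_0^{-1/2},\,0).$$

Given $C=c$ and $\Lambda$, the $k+|c|$ rows of $W$ are i.i.d. $N(0,\Lambda^{-1})$, and

$$(A.1)\qquad F=MW,\qquad A=A_0+JW,\qquad MM^t=\Omega_c,\qquad \mathcal R(M)=V_c .$$

### 2. Proof of theorem 2.1:

*The space $V_C$ is observable.* The columns of $X$ lie in $V_C$, so every $c'$ with $V_{c'}\supset V_C$ fits $X$.

Suppose instead that $C=c$ and $V_{c'}\not\supset V_c$. Choose $v\perp V_{c'}$ with $v^tM\ne0$. Since $v^tZ=0$, we have $v^tX=v^tMW$. Given $\Lambda$, this is a nondegenerate normal vector, so it is almost surely nonzero and $c'$ does not fit $X$. There are only finitely many pairs $(c,c')$. Thus, almost surely, the fitting partitions are exactly those whose space contains $V_C$, and

$$(A.2)\qquad \mathcal D(X)=\{c:V_c=V_C\}.$$

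For each of the finitely many possible spaces $V$, the event $\{V_C=V\}$ has positive probability and, by (A.2), is determined by $X$ up to a null set. We may therefore calculate the posterior conditionally on this event.

*Bayes' formula.* Let the $d$ columns of $O$ be an orthonormal basis of $V$. On the event $\{V_C=V\}$, observing $X$ is the same as observing the $d\times p$ matrix $Y=O^tF$, because $F=OY$. If $V_c=V$, then $\Psi_c=O^t\Omega_cO$ is nonsingular, with

$$|\Psi_c|=|\Omega_c|_+,\qquad \Omega_c^+=O\Psi_c^{-1}O^t .$$

By (A.1), given $C=c$ and $\Lambda$, the matrix $Y$ has the Lebesgue density

$$(2\pi)^{-dp/2}\,|\Psi_c|^{-p/2}\,|\Lambda|^{d/2}\,e[\Lambda Y^t\Psi_c^{-1}Y].$$

Multiply by $\pi_c$ and by the prior density of $\Lambda$. On $\{c:V_c=V\}$, the posterior density of $(C,\Lambda)$ is then proportional to

$$(A.3)\qquad \pi_c\,|\Omega_c|_+^{-p/2}\,|\Lambda|^{(f+d-p-1)/2}\,e[\Lambda S_c].$$

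Integrating over $\Lambda$ by (2.4) gives (2.9), since the factor $g(f+d)$ is the same for all these $c$. ∎

### 3. Proof of theorem 2.2:

For fixed $c$, (A.3) says that $\Lambda\sim\mathcal W(s_c,S_c)$.

Let the $k+|c|-d_c$ columns of $T$ be an orthonormal basis of $\ker M$. The matrix $M^t\Omega_c^+M$ is the orthogonal projection onto $(\ker M)^\perp$, so

$$(A.4)\qquad I=M^t\Omega_c^+M+TT^t .$$

Given $C=c$ and $\Lambda$, the matrix $W'=T^tW$ has i.i.d. $N(0,\Lambda^{-1})$ rows. It is independent of $F=MW$, because $MT=0$. Multiply (A.4) on the left by $J$, and on the right first by $W$ and then by $J^t$. Since $JM^t=\Gamma_0^{-1}Z^t$ and $JJ^t=\Gamma_0^{-1}$, we obtain, with $K=JT$,

$$(A.5)\qquad A=\tilde A_c+KW',\qquad KK^t=\Delta_c .$$

This proves (2.10).

The columns of $H_c$ are linearly independent, so a vector in $\ker M$ whose first $k$ coordinates vanish is zero. Thus $K$ is injective. It follows that $\Delta_c$ has rank $k+|c|-d_c$ and that $K^t\Delta_c^+K=I$. So (A.5) maps $W'$ bijectively and affinely onto $\tilde A_c+\Delta_c\mathbb R^{k\times p}$, with

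$$W'^tW'=(A-\tilde A_c)^t\Delta_c^+(A-\tilde A_c).$$

The joint conditional density of $(\Lambda,W')$ is proportional to

$$|\Lambda|^{(r-k+d_c)/2}e[\Lambda S_c]\cdot|\Lambda|^{(k+|c|-d_c)/2}e[\Lambda W'^tW'],$$

and the change of variables has constant Jacobian. This gives (2.11). ∎

### 4. Proof of theorem 2.3:

Write $E_c$ for expectation given $X$ and $C=c$. By Theorem 2.1 it suffices to calculate the means of $B$, $\Sigma$ and $P_i$ under $E_c$.

Introduce two further errors, $\varepsilon=U_{n+1}\Lambda^{-1/2}$ and $\varepsilon'=U_{n+2}\Lambda^{-1/2}$. They are square integrable by (2.4), as is $A$. Given $(\vartheta,G,U)$, they are i.i.d. with mean $m_G\Lambda^{-1/2}$ and covariance matrix $\Sigma$, and $z_iA+\varepsilon$ has distribution $P_i$. Since $(X,C)$ is a function of $(\vartheta,U)$,

$$(A.6)\qquad E_cB=E_c(A+Z^+\mathbf 1\varepsilon),\qquad E_c\Sigma=\tfrac12E_c(\varepsilon-\varepsilon')^t(\varepsilon-\varepsilon'),$$

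and $E_cP_i$ is the distribution of $z_iA+\varepsilon$ given $X$ and $C=c$.

Put $y_j=X_j-z_jA$ and $\bar y=\bar x-\bar zA$. By (2.3), the distribution of $\varepsilon$ given $(\vartheta,U)$ is

$$(A.7)\qquad \nu=\kappa N(0,\Lambda^{-1})+\frac{\bar\kappa}n\sum_j\delta_{y_j}.$$

Given $\varepsilon$ as well, $\varepsilon'$ has distribution $\omega\nu+(1-\omega)\delta_\varepsilon$. Also, by (2.10), for any row vector $z$ and given $X$, $C=c$ and $\Lambda$,

$$(A.8)\qquad zA\sim N\big(z\tilde A_c,\,(z\Delta_cz^t)\Lambda^{-1}\big).$$

*The estimate of $B$.* The mean of $\nu$ is $\bar\kappa\bar y$, and $E_c\bar y=\bar u_c$. Substitution in (A.6) gives (2.12).

*The estimate of $\Sigma$.* Given $(\vartheta,U)$, the vector $\varepsilon'$ equals $\varepsilon$ with probability $1-\omega$, and is otherwise an independent draw from $\nu$. So $E_c\Sigma$ is $\omega$ times the expected covariance matrix of $\nu$:

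$$E_c\Sigma=\omega\,E_c\Big[\kappa\Lambda^{-1}+\frac{\bar\kappa}n\sum_jy_j^ty_j-\bar\kappa^2\bar y^t\bar y\Big].$$

By (A.8),

$$E_c\,y_j^ty_j=u_{cj}^tu_{cj}+(z_j\Delta_cz_j^t)E_c\Lambda^{-1},\qquad E_c\,\bar y^t\bar y=\bar u_c^t\bar u_c+(\bar z\Delta_c\bar z^t)E_c\Lambda^{-1}.$$

By (2.4), $E_c\Lambda^{-1}=S_c/(d_c+r-k)$. Collecting terms gives (2.13).

*The estimate of $P_i$.* By (A.7), the vector $z_iA+\varepsilon$ is, with probability $\kappa$, the sum of $z_iA$ and a fresh $N(0,\Lambda^{-1})$ vector. With probability $\bar\kappa/n$ for each $j$, it equals $X_j+(z_i-z_j)A$. By (A.8), its distribution given $X$, $C=c$ and $\Lambda$ is therefore

$$\kappa N\big(z_i\tilde A_c,(1+z_i\Delta_cz_i^t)\Lambda^{-1}\big)+\frac{\bar\kappa}n\sum_jN\big(z_i\tilde A_c+u_{cj},\,h_{ijc}^2\Lambda^{-1}\big).$$

Averaging $N(y_0,b\Lambda^{-1})$ over $\Lambda\sim\mathcal W(s_c,S_c)$ gives $\mathrm{St}_c(y_0,b)$. For $b>0$ this is the integral (2.4) with $s=s_c+1$ and $S=S_c+b^{-1}(y-y_0)^t(y-y_0)$, and for $b=0$ it is trivial. This proves (2.14). ∎

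### 5. Proof of remark 2:

The solutions $W$ of $MW=F$ correspond, through $A=A_0+JW$, to the matrices $A$ whose residuals are constant on the blocks, and then $W^tW=Q_c(A)$. By (A.4), the solution of smallest Euclidean norm is $W_0=M^t\Omega_c^+F$. It satisfies $A_0+JW_0=\tilde A_c$ and $W_0^tW_0=F^t\Omega_c^+F$. ∎
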